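\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{Generalization of Graph Reference Distribution Learning:\\ Saturation and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Reference Distribution Learning (GRDL) classifies a graph by the maximum mean discrepancy between its node embeddings and $K$ learned references, each consisting of $m$ points in $\R^d$. The generalization bound of Wang and Fan charges the references at least $\sqrt{Kmd/N}$ for $N$ training graphs. We determine this cost up to logarithmic factors. At margin $\zeta$ it is
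\[
\sqrt{\tfrac KN\min\big\{md,\ \sqrt d/\zeta,\ 1/\zeta^2\big\}},
\]
with no restriction on the norms of the references. The cost therefore stops growing with $m$ at $m\approx1/(\zeta\sqrt d)$. In the middle regime it is polynomially smaller than both the parameter count and the usual kernel bound. A minimax lower bound matches all three regimes. For the cross-entropy loss the cost is $O(\sqrt{K/N})$. The upper bounds hold with a jointly learned encoder, and we improve the encoder term as well. We remove a factor $\sqrt K$ for the margin and cross-entropy losses, and we replace the power of the adjacency spectral norm by an average walk count, which is shown to be necessary.
\end{abstract}

\section{Introduction}

A graph neural network produces one vector per node, and a graph classifier has to turn these vectors into one decision. Most classifiers pool them first. GRDL, introduced by Wang and Fan \cite{WF}, instead regards them as a distribution and selects the class whose learned reference distribution is nearest in maximum mean discrepancy (MMD).

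The main theorem of \cite{WF} bounds the generalization gap of this model by an encoder term and a reference term. The reference term counts the coordinates of the references, so it increases without limit in the reference size $m$. The encoder term depends on the largest adjacency spectral norm and on the smallest graph in the sample. No lower bound was given, which leaves open whether these dependences belong to the model or to the proof.

We answer this question with three contributions.
\begin{itemize}
\item We prove a stronger generalization bound for GRDL (Theorem \ref{thm:main}). If $\rho$ is the ratio of the Lipschitz constant of the loss to its range, the capacity of one reference is at most $\min\{md,\rho\sqrt d,\rho^2\}$, up to logarithms. The main ingredient is an entropy bound of order $\sqrt d/\epsilon$ for Gaussian mixtures, valid for every configuration of node embeddings.
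\item We show that this capacity is optimal up to logarithms, jointly in $K,m,d,\rho$ and $N$ (Theorem \ref{thm:lower}). For margin classification the lower bound applies to every learning rule.
\item We show that the graphs enter only through an average number of walks. This factor is never larger than the spectral one, can be exponentially smaller in the depth, and is necessary for every finite family of graphs (Theorem \ref{thm:walk}).
\end{itemize}

Section \ref{sec:model} recalls the model. Section \ref{sec:theory} states and discusses the results, and Section \ref{sec:related} compares them with earlier work. The proofs are in the appendices.

\section{Model Framework}\label{sec:model}

A graph $G=(\mathbf A,\mathbf X)$ with $n$ nodes has a nonnegative adjacency matrix $\mathbf A$ and features $\mathbf X\in\R^{n\times d_0}$. Put $\tilde{\mathbf A}=\mathbf A+\mathbf I$. As in \cite{WF}, the encoder is a graph isomorphism network with $L$ message passing layers, each containing $r$ weight matrices:
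\[
\mathbf H^{(0)}=\mathbf X,\qquad
\mathbf H^{(l)}=\sigma\big(\cdots\sigma(\tilde{\mathbf A}\mathbf H^{(l-1)}\mathbf W^{(l)}_1)\cdots\mathbf W^{(l)}_{r-1}\big)\mathbf W^{(l)}_r .
\]
We list the matrices in order of use as $\mathbf W_1,\dots,\mathbf W_{Lr}$ and write $\bar d$ for their largest dimension. The rows $h_v\in\R^d$ of $\mathbf H^{(L)}$ are the node embeddings.

Let $\phi:\R^d\to\mathcal H$ be the feature map of the kernel $\exp(-\theta\|h-h'\|^2)$. It satisfies
\[
\|\phi(h)\|=1,\qquad \|\phi(h)-\phi(h')\|\le\sqrt{2\theta}\,\|h-h'\|.
\]
Class $k\in[K]$ has a reference with atoms $z_{k1},\dots,z_{km}\in\R^d$. Its score is the negative squared MMD,
\begin{equation}\label{eq:score}
f(G)_k=-\|x-w_k\|^2,\qquad x=\frac1n\sum_v\phi(h_v),\qquad w_k=\frac1m\sum_{j=1}^m\phi(z_{kj}).
\end{equation}
All scores lie in $[-2,0]$, and a class with the largest score is predicted.

\section{Theoretical Analysis}\label{sec:theory}

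\subsection{Preliminaries}

The sample $(G_i,y_i)_{i\le N}$ is i.i.d., $G_i$ has $n_i$ nodes, and $N,K\ge2$. For a loss $l_\gamma$, the population and empirical risks are $L_\gamma(f)$ and $\hat L_\gamma(f)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|_\sigma$ for the spectral norm and $\|\cdot\|_{2,1}$ for the sum of the Euclidean norms of the columns.

\begin{assumption}\label{ass}
The class $\cF$ and the loss satisfy the following conditions.
\begin{enumerate}
\item[(i)] The activation is $1$-Lipschitz and $\sigma(0)=0$.
\item[(ii)] $\|\mathbf W_j\|_\sigma\le\kappa_j$ and $\|\mathbf W_j-\mathbf M_j\|_{2,1}\le b_j$, where the offsets $\mathbf M_j$ are fixed.
\item[(iii)] The kernel parameter $\theta$ is fixed. The atoms are unrestricted.
\item[(iv)] The loss $l_\gamma:[-2,0]^K\times[K]\to[0,\gamma]$ is $\lambda$-Lipschitz in its first argument for $\|\cdot\|_\infty$.
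\end{enumerate}
\end{assumption}

The setting of \cite{WF} has $\mathbf M_j=0$. Offsets, as in \cite{BFT}, also allow fine-tuned encoders and frozen ones ($b_j=0$). The condition $\sigma(0)=0$ is not listed in \cite{WF}, but the estimate of the hidden layer norms there uses it.

\paragraph{Loss function}
We call the loss \emph{Euclidean} if for every label $y$ there is a probability vector $p(y)$ such that
\begin{equation}\label{eq:euclid}
|l_\gamma(s,y)-l_\gamma(s',y)|^2\le\lambda^2\sum_kp_k(y)(s_k-s_k')^2 .
\end{equation}
This implies the Lipschitz condition in (iv). There are three main examples.
\begin{itemize}
\item The losses of \cite{WF} are $\mu$-Lipschitz for $\|\cdot\|_2$. They are all Euclidean, with uniform $p(y)$ and $\lambda=\mu\sqrt K$.
\item On $[-2,0]^K$, the $k$-th partial derivative of the cross-entropy has absolute value at most $1_{\{k=y\}}+e^2/K$. By Jensen's inequality this loss is Euclidean with $\lambda=1+e^2$. After subtracting the constant $\ln(1+(K-1)e^{-2})$, we may take $\gamma=4$.
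\item The ramp loss is $1-(s_y-\max_{k\ne y}s_k)/\zeta$, truncated to $[0,1]$. It satisfies (iv) with $\lambda=2/\zeta$ and $\gamma=1$. We denote its risks by $L_\zeta$ and $\hat L_\zeta$. The misclassification probability satisfies $\mathrm{err}(f)\le L_\zeta(f)$.
\end{itemize}

\paragraph{Walk count}
Let $a\in\R^n$ be the vector of Euclidean norms of the rows of $\mathbf X$. Define
\[
\omega(G)=\frac1n\mathbf 1^\top\tilde{\mathbf A}^La,\qquad
\omega=\Big(\frac1N\sum_{i=1}^N\omega(G_i)^2\Big)^{1/2}.
\]
For an unweighted graph with unit features, $\omega(G)$ is the average over starting nodes of the number of walks of length $L$, with self-loops allowed. Put $\kappa=\prod_j\kappa_j$ and
\[
R_W=\kappa\sqrt{\ln(2\bar d^2)}\Big(\sum_{j=1}^{Lr}(b_j/\kappa_j)^{2/3}\Big)^{3/2},\qquad
\cE=\sqrt\theta\,R_W\,\omega .
\]

\paragraph{The earlier bound}
Theorem 3.2 of \cite{WF} assumes in addition that the matrix of all atoms has Frobenius norm at most $b_D$. In our notation, the complexity part of that bound is at least
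\begin{equation}\label{eq:old}
192\,\mu\sqrt K\,\frac{\sqrt\theta R_W\bar\omega\ln N}{\sqrt N}
+24\gamma\sqrt{\frac{Km\bar d\ln v_3}{N}},
\end{equation}
where $v_3=24b_D\mu\sqrt{\theta N/m}$ and
\[
\bar\omega=\max_i\|\tilde{\mathbf A}_i\|_\sigma^L\,
\Big(\frac{\sum_i\|\mathbf X_i\|_F^2}{N\min_in_i}\Big)^{1/2}.
\]
Cauchy--Schwarz gives $\omega(G_i)\le\|\tilde{\mathbf A}_i\|_\sigma^L\|\mathbf X_i\|_F/\sqrt{n_i}$, so $\omega\le\bar\omega$.

\subsection{Main Results}

\begin{theorem}[Generalization bound]\label{thm:main}
Under Assumption \ref{ass}, let $\rho=\lambda/\gamma$. With probability at least $1-\delta$, every $f\in\cF$ satisfies
\begin{align*}
L_\gamma(f)\le\hat L_\gamma(f)&+3\gamma\sqrt{\frac{\ln(2/\delta)}{2N}}
+C\,\frac{\lambda\cE\ln N}{\sqrt N}\\
&+C\gamma\sqrt{\frac KN\min\big\{md\,\Lambda_1,\ \rho\sqrt d\,\Lambda_1,\ \rho^2\Lambda_2\big\}}.
\end{align*}
Here $\Lambda_1=\ln(2K\max\{1,\rho\})$. For Euclidean losses $\Lambda_2=1$, and otherwise $\Lambda_2=\ln(2K)\ln^2(2\min\{d,N\})$. The statement also holds with $m=\infty$, meaning that $\cF$ contains references of all finite sizes.
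\end{theorem}

With $\lambda=\mu\sqrt K$, the first entry of the minimum already recovers \eqref{eq:old}, up to the absolute constant and with $\Lambda_1$ in place of $\ln v_3$. For the two standard losses the factor $\sqrt K$ in the encoder term disappears as well.

\begin{corollary}\label{cor}
Each of the following holds for all $f\in\cF$ with probability at least $1-\delta$. For the cross-entropy loss,
\[
L_\gamma(f)\le\hat L_\gamma(f)+C\,\frac{\cE\ln N+\sqrt K+\sqrt{\ln(2/\delta)}}{\sqrt N}.
\]
For a fixed margin $\zeta>0$,
\[
\mathrm{err}(f)\le\hat L_\zeta(f)+3\sqrt{\frac{\ln(2/\delta)}{2N}}+C\,\frac{\cE\ln N}{\zeta\sqrt N}
+\tilde O\Big(\sqrt{\frac{K\Psi(1/\zeta)}{N}}\Big),
\]
where $\tilde O$ hides the logarithms of Theorem \ref{thm:main} and
\[
\Psi(\rho)=\min\{md,\ \rho\sqrt d,\ \rho^2\}.
\]
\end{corollary}

The next theorem shows that $\Psi$ is the correct capacity. It uses a frozen encoder, so that $\cE=0$ and the whole gap is due to the references.

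\begin{theorem}[Optimality of the reference term]\label{thm:lower}
Let $K,N\ge2$ and $m,d\ge1$. Take the ReLU encoder with all widths equal to $d$, $\mathbf M_j=\mathbf I$, $\kappa_j=1$ and $b_j=0$.
\begin{enumerate}
\item[(a)] Let $0<\zeta\le1/2$. For every learning rule, with output classifier $\hat y$, there is a distribution such that
\[
\E\,\mathrm{err}(\hat y)-\inf_{f\in\cF}L_\zeta(f)\ge c\min\Big\{1,\sqrt{K\Psi(1/\zeta)/N}\Big\}.
\]
For some distribution, $\E\sup_{f}(L_\zeta(f)-\hat L_\zeta(f))$ obeys the same lower bound.
\item[(b)] Let $\rho=\mu\sqrt K/\gamma\ge8$. There are a distribution and a loss with values in $[0,\gamma]$, $\mu$-Lipschitz for $\|\cdot\|_2$, such that
\[
\E\sup_{f\in\cF}\big(L_\gamma(f)-\hat L_\gamma(f)\big)\ge c\gamma\min\Big\{1,\sqrt{K\Psi(\rho)/N}\Big\}.
\]
\item[(c)] For the cross-entropy loss, there is a distribution for which this expected supremum is at least $c\min\{1,\sqrt{K/N}\}$.
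\end{enumerate}
\end{theorem}

Part (b) uses exactly the hypothesis on the loss made in \cite{WF}. For $N\ge K\Psi(\rho)$ it matches the reference term of Theorem \ref{thm:main} within a factor $C\sqrt{\Lambda_1}$, and within a constant when $\rho\le\sqrt d$.

\begin{theorem}[Optimality of the walk count]\label{thm:walk}
Let $K=2$, $\sigma=\mathrm{ReLU}$, $\mathbf M_j=0$, $b_j=\kappa_j$ and $\zeta>0$. Fix any graphs $G^1,\dots,G^Q$ with $\omega_*^2=Q^{-1}\sum_g\omega(G^g)^2>0$. There are an input dimension $d_0$ and a distribution such that, for all $N\ge d_0$,
\[
\E\sup_{f\in\cF}\big(L_\zeta(f)-\hat L_\zeta(f)\big)\ge c\,\frac{\sqrt\theta\,\kappa\,\omega_*}{\zeta\sqrt N}.
\]
The distribution draws $g$ uniformly and keeps the adjacency matrix and the node feature norms of $G^g$. In particular $\E\,\omega^2=\omega_*^2$.
\end{theorem}

This matches the encoder term within a factor $C(Lr)^{3/2}\sqrt{\ln(2\bar d^2)}\ln N$.

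\subsection{Bound Discussion}

\textbf{I. The cost of large references saturates.} Up to logarithms, the reference term at margin $\zeta$ is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Range of $1/\zeta$ & Bound of \cite{WF} & Optimal order\\
\midrule
$1/\zeta\le\sqrt d$ & $\sqrt{Km\bar d/N}$ & $\zeta^{-1}\sqrt{K/N}$\\
$\sqrt d\le1/\zeta\le m\sqrt d$ & $\sqrt{Km\bar d/N}$ & $d^{1/4}\zeta^{-1/2}\sqrt{K/N}$\\
$m\sqrt d\le1/\zeta$ & $\sqrt{Km\bar d/N}$ & $\sqrt{Kmd/N}$\\
\bottomrule
\end{tabular}
\end{center}
Wang and Fan recommend references of moderate size because their bound grows as $\sqrt m$. This growth is real only for $m\le1/(\zeta\sqrt d)$. For the cross-entropy loss, with which GRDL is trained, it does not occur at all.

\textbf{II. The norms of the references play no role.} Theorem \ref{thm:main} contains no $b_D$. Atoms far from the data act, up to a small error, only through the single number $\|w_k\|^2$. The remaining atoms lie in a few small balls, however spread out the embeddings are.

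\textbf{III. Average walks replace the spectral norm.} Attach a path to a clique on $q\ge4$ nodes, obtaining $n$ nodes in total, and use unit features. A sample of such graphs has $\bar\omega\ge q^L$. Separating the starting nodes within distance $L$ of the clique gives
\[
\omega\le3^L+(q+L)(q+1)^L/n .
\]
For large $n$ the improvement is at least of order $(q/3)^L$. Also, one very small graph in the sample no longer changes the normalization of all the others.

\textbf{IV. The lower bound does not depend on offsets.} The networks of Theorem \ref{thm:lower} also belong to the class with $\mathbf M_j=0$, $\kappa_j=1$ and $b_j=d$. If $d\ge\log_2(K/\zeta)$, the construction for part (a) can be arranged with $\sqrt\theta\,\omega=O(\ln(K/\zeta))$; see Appendix \ref{app:lower}. At fixed depth the encoder term is then $d/(\zeta\sqrt N)$ up to logarithms. For large $K$ it cannot account for the lower bound.

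\section{Related Work}\label{sec:related}

Norm-based bounds for pooled graph networks were obtained in terms of the maximum degree in \cite{GJJ,LUZ} and of the spectral norm in \cite{Ju}. Topology-aware PAC-Bayesian bounds are developed in \cite{Yi}. A covering analysis of an MMD-based graph density estimator appears in \cite{LGKDE}. Our encoder cover follows the layerwise scheme of Bartlett, Foster and Telgarsky \cite{BFT}, as does \cite{WF}. What we add is a weighting of the nodes by forward and backward walk counts, in the manner of Schur's test.

For fixed features, the regime $\rho^2$ is the familiar one of linear prediction in a Hilbert ball. Sup-norm Lipschitz continuity is used to reduce the dependence on $K$ in \cite{Lei,FR}. Logarithmic factors in that setting are studied in \cite{AC,AK,kmeans}, and we make no claim about them. Our treatment of Euclidean losses combines Gaussian comparison, as in \cite{Lei}, with the argument behind Maurer's chain rule \cite{Maurer}. That rule was applied to learning on measures in \cite{HBL}.

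The regime $\rho\sqrt d$ cannot be obtained from a Hilbert norm bound alone. The unit ball of the Gaussian kernel space shatters order $\zeta^{-2}$ distant points at margin $\zeta$, even for $d=1$. We use the fact that a reference is a probability measure. The classical entropy bounds for Gaussian mixtures \cite{GV,SG} use this too, but depend on the extent of the region considered and grow exponentially in $d$.

The closest result is the coreset theorem of Phillips and Tai \cite{PT}, which approximates a Gaussian kernel density estimate within $\epsilon$ by $\tilde O(\sqrt d/\epsilon)$ atoms. Counting the coordinates of these atoms gives capacity $\rho d^{3/2}$, a factor $d$ more than ours. Localizing near the data, and using separated simplices for a lower bound, both have counterparts in their work. Bounding entropy by factoring through the feature space is a classical device; see \cite{WSS}.

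\section{Conclusions}

We determined the statistical cost of the reference layer of GRDL in all of its parameters, up to logarithms, and identified the average walk count as the graph quantity that governs the encoder. The logarithmic gaps remain open. The dependence of $R_W$ on the depth and on the ratios $b_j/\kappa_j$ is inherited from \cite{BFT,WF} and is not claimed to be optimal. We have not optimized the absolute constants.

\appendix

\section{Proof Setups}

\textbf{Norms and covers.} For $x\in\mathcal H^N$ or $\R^N$, and for $S=(s_{ik})\in\R^{N\times K}$, put
\[
\|x\|_N^2=\frac1N\sum_i\|x_i\|^2,\qquad \|S\|_*^2=\frac1N\sum_i\max_ks_{ik}^2 .
\]
We write $\cN(\epsilon,T)$ for the least number of closed $\epsilon$-balls covering $T$. A cover is \emph{internal} if its centers lie in $T$. Any cover can be made internal by doubling its radius.

\textbf{Rademacher complexity.} Let $\mathcal R=N^{-1}\E\sup_{f}\sum_i\xi_il_\gamma(f(G_i),y_i)$, where the $\xi_i$ are independent uniform signs. With probability at least $1-\delta$, all $f\in\cF$ satisfy \cite[Theorem 3.3]{Mohri}
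\begin{equation}\label{eq:rad}
L_\gamma(f)\le\hat L_\gamma(f)+2\mathcal R+3\gamma\sqrt{\ln(2/\delta)/(2N)}.
\end{equation}
Suppose the set $T\subset\R^N$ of loss vectors lies in a $\|\cdot\|_N$-ball of radius $D$. Dudley's bound (see \cite[Lemma A.5]{BFT}) gives, for $0<\alpha\le D$,
\begin{equation}\label{eq:dudley}
\mathcal R\le C\alpha+\frac C{\sqrt N}\int_\alpha^D\sqrt{\ln\cN(\epsilon,T)}\,d\epsilon .
\end{equation}

\textbf{Gaussian width.} For a subset $T$ of a Hilbert space, let $\mathfrak g(T)$ be the supremum over finite $F\subset T$ of $\E\max_{t\in F}\langle g,t\rangle$, where $g$ is standard Gaussian on the span of $F$. Then $\mathfrak g(\operatorname{conv}T)=\mathfrak g(T)$. The inequalities of Sudakov and Dudley \cite[Chapters 3 and 11]{LT} state that, for every $\eta>0$,
\begin{equation}\label{eq:sud}
c\,\eta\sqrt{\ln\cN(\eta,T)}\le\mathfrak g(T)\le C\int_0^\infty\sqrt{\ln\cN(t,T)}\,dt .
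\end{equation}
Let $U$ be a linear map from a Euclidean space with unit ball $B$ to a normed space. The dual Sudakov inequality of Pajor and Tomczak-Jaegermann \cite[Section 3.3]{LT} states that
\begin{equation}\label{eq:dual}
\ln\cN(\epsilon,UB)\le C(\E\|Ug\|)^2/\epsilon^2 .
\end{equation}

\textbf{Matrix covering.} Fix $\mathbf Y$ and $\mathbf M$, where both dimensions of $\mathbf M$ are at most $\bar d$. By \cite[Lemma 3.2]{BFT}, the set $\{\mathbf{YW}:\|\mathbf W-\mathbf M\|_{2,1}\le b\}$ has a Frobenius $\eta$-cover of log-size at most $\lceil b^2\|\mathbf Y\|_F^2/\eta^2\rceil\ln(2\bar d^2)$. One ball suffices if $\eta\ge b\|\mathbf Y\|_F$. Hence each nonempty subset has an internal $\eta$-cover of log-size at most
\begin{equation}\label{eq:matrix}
8b^2\|\mathbf Y\|_F^2\ln(2\bar d^2)/\eta^2 .
\end{equation}

\textbf{Empirical frequencies.} If $\hat\pi$ is the empirical frequency of an event of probability $\pi\le1/2$, then
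\begin{equation}\label{eq:bin}
\E(\hat\pi-\pi)_+=\E(\pi-\hat\pi)_+\ge c\min\{\pi,\sqrt{\pi/N}\}.
\end{equation}
Indeed, $Y=N(\hat\pi-\pi)$ has variance $v=N\pi(1-\pi)$ and $\E Y^4\le3v^2+v$. H\"older's inequality gives $\E|Y|\ge v/\sqrt{3v+1}$.

\section{Proofs of Theorems and Lemmas}

\subsection{Covering number of the encoder}

Let $\mathcal X\subset\mathcal H^N$ be the set of tuples $(x_1,\dots,x_N)$ of mean embeddings \eqref{eq:score} produced by admissible encoders.

\begin{lemma}\label{lem:enc}
For every $\epsilon>0$, the set $\mathcal X$ has an internal $\epsilon$-cover in $\|\cdot\|_N$ of log-size at most $16\cE^2/\epsilon^2$.
\end{lemma}

\begin{proof}
Fix $j$ and let $l$ be the message passing layer containing $\mathbf W_j$. Let $a_i$ be the vector of feature norms of $G_i$. On the nodes of $G_i$ define
\[
a^l=\tilde{\mathbf A}_i^la_i,\qquad u^l=n_i^{-1}(\tilde{\mathbf A}_i^\top)^{L-l}\mathbf 1,
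\qquad\text{so that}\quad\sum_{v\in G_i}u^l_va^l_v=\omega(G_i).
\]
Write $\kappa_{<j}$ and $\kappa_{>j}$ for the products of the spectral bounds before and after $j$. Let $\mathbf Z$ be the matrix that is multiplied by $\mathbf W_j$, with one row for each node in the sample. It depends only on the earlier weights. Assumption \ref{ass}(i) and induction give $\|\mathbf Z_v\|\le\kappa_{<j}a^l_v$.

Replace $\mathbf W_j$ by an admissible $\mathbf W_j'$, keeping all other weights, and put $\mathbf E=\mathbf Z(\mathbf W_j-\mathbf W_j')$. Follow the vector of row norms of the difference through the rest of the network. Entrywise, an activation does not increase it, a weight matrix multiplies it by at most its spectral bound, and an aggregation multiplies it by at most $\tilde{\mathbf A}_i$. Since $\mathbf E_v=0$ when $a_v^l=0$,
\begin{align*}
\|x_i-x_i'\|&\le\sqrt{2\theta}\,\kappa_{>j}\sum_{v\in G_i}u^l_v\|\mathbf E_v\|\\
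&\le\sqrt{2\theta}\,\kappa_{>j}\Big(\omega(G_i)\sum_{v\in G_i:\,a^l_v>0}\frac{u^l_v}{a^l_v}\|\mathbf E_v\|^2\Big)^{1/2}.
\end{align*}
Let $\mathbf Q$ be diagonal, with entry $(\omega(G_i)u^l_v/(Na^l_v))^{1/2}$ at $v\in G_i$, or zero if $a^l_v=0$. We obtain
\begin{equation}\label{eq:step}
\|x-x'\|_N\le\sqrt{2\theta}\,\kappa_{>j}\|\mathbf{QZ}(\mathbf W_j-\mathbf W_j')\|_F,
\qquad\|\mathbf{QZ}\|_F\le\kappa_{<j}\,\omega .
\end{equation}

Matrices with $b_j=0$ are fixed and need no cover. For the others, choose $\alpha_j$ proportional to $(b_j/\kappa_j)^{2/3}$ with sum one. Proceed in increasing order of $j$. For each choice of the earlier cover matrices, cover the admissible products $\mathbf{QZW}_j$ internally at radius $\alpha_j\epsilon/(\sqrt{2\theta}\kappa_{>j})$.

Replacing the weights of an encoder one at a time, in this order, moves $x$ by at most $\sum_j\alpha_j\epsilon=\epsilon$. By \eqref{eq:matrix} and \eqref{eq:step}, the log-size of the cover is at most
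\[
\frac{16\theta\kappa^2\omega^2\ln(2\bar d^2)}{\epsilon^2}\sum_{j:\,b_j>0}\frac{(b_j/\kappa_j)^2}{\alpha_j^2}=\frac{16\cE^2}{\epsilon^2}.\qedhere
\]
\end{proof}

\subsection{Covering number of the reference layer}

\begin{lemma}\label{lem:ref}
Fix arbitrary node embeddings for the $N$ graphs. Let $\mathcal S$ be the set of score matrices obtained from all choices of references. For $0<\epsilon\le1$, in the norm $\|\cdot\|_*$,
\[
\ln\cN(\epsilon,\mathcal S)\le CK\min\Big\{md\ln\frac{2K}\epsilon,\ \frac{\sqrt d}{\epsilon}\ln\frac{2K}\epsilon,\ \frac{\ln(2K)}{\epsilon^2}\Big\}.
\]
The last two bounds also hold for $m=\infty$.
\end{lemma}

\begin{proof}
Rescale $\R^d$ so that $\theta=1$. It is enough to find covers of radius $C\epsilon$. The scores are $2\langle x_i,w_k\rangle-\|x_i\|^2-\|w_k\|^2$, and the $x_i$ are fixed. Rounding the $K$ numbers $\|w_k\|^2\in[0,1]$ to accuracy $\epsilon$ costs log-size $K\ln(2/\epsilon)$, which each claimed bound absorbs. It remains to cover the matrices $Uw$, where
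\[
U:\mathcal H^K\to\R^{N\times K},\qquad (Uw)_{ik}=\langle x_i,w_k\rangle .
\]
Note that $\|Uw\|_*\le\max_k\|w_k\|$.

\emph{Step 1: Hilbert balls.} The map $U$ depends only on the projections of the $w_k$ onto the span of the $x_i$. For independent standard Gaussian vectors $g_k$ in this span,
\[
\E\|Ug\|_*^2=\frac1N\sum_i\E\max_k\langle x_i,g_k\rangle^2\le C\ln(2K).
\]
The set $B_\eta=\{w:\max_k\|w_k\|\le\eta\}$ lies in the Hilbert ball of radius $\eta\sqrt K$. By \eqref{eq:dual},
\begin{equation}\label{eq:ball}
\ln\cN(\epsilon,UB_\eta)\le CK\eta^2\ln(2K)/\epsilon^2 .
\end{equation}
Taking $\eta=1$ proves the third bound.

\emph{Step 2: localization.} Let $\nu=N^{-1}\sum_in_i^{-1}\sum_{v\in G_i}\delta_{h_v}$ and $\tau=\epsilon^2/K$. Define
\[
q(z)=\int e^{-\|h-z\|^2}d\nu(h)=\frac1N\sum_i\langle x_i,\phi(z)\rangle,\qquad Z=\{z:q(z)\ge\tau\}.
\]
Obtain $\bar w_k$ from $w_k$ by replacing $\phi(z_{kj})$ with $0$ whenever $z_{kj}\notin Z$. The kernel is positive, so $0\le\langle x_i,w_k-\bar w_k\rangle\le1$. Therefore
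\begin{equation}\label{eq:trunc}
\|U(w-\bar w)\|_*^2\le\sum_k\frac1N\sum_i\langle x_i,w_k-\bar w_k\rangle\le K\tau=\epsilon^2 .
\end{equation}

Put $R=\sqrt{\ln(2/\tau)}$. Since $q(z)\le\nu(B(z,R))+\tau/2$, the ball of radius $R$ around any point of $Z$ has mass at least $\tau/2$. A subset of $Z$ with pairwise distances greater than $2R$ thus has at most $2/\tau$ points. Hence $Z$ lies in at most $2/\tau$ balls of radius $2R$, and the volume bound gives
\[
\cN(t,Z)\le(2/\tau)(1+4R/t)^d .
\]
As $\phi$ is $\sqrt2$-Lipschitz, the set $\Phi=\phi(Z)\cup\{0\}$ satisfies
\begin{equation}\label{eq:Phi}
\ln\cN(t,\Phi)\le Cd\ln\frac{2K}{\epsilon t}\qquad(0<t\le1).
\end{equation}
For $t\ge1$ one ball suffices.

\emph{Step 3: few atoms.} Each $\bar w_k$ is an average of $m$ elements of $\Phi$. Round all $Km$ elements to an $\epsilon$-cover of $\Phi$. This moves $U\bar w$ by at most $\epsilon$, so \eqref{eq:trunc} and \eqref{eq:Phi} prove the first bound.

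\emph{Step 4: arbitrarily many atoms.} By \eqref{eq:Phi} and the right inequality in \eqref{eq:sud},
\[
\mathfrak g(\operatorname{conv}\Phi)=\mathfrak g(\Phi)\le C\sqrt{d\ln(2K/\epsilon)} .
\]
The left inequality then gives $\ln\cN(\eta,\operatorname{conv}\Phi)\le Cd\ln(2K/\epsilon)/\eta^2$ for every $\eta>0$. Round each $\bar w_k\in\operatorname{conv}\Phi$ to such a cover. The tuple of residuals lies in $B_\eta$, and we cover its image using \eqref{eq:ball}. The total log-size is at most
\[
CK\ln\frac{2K}{\epsilon}\,\Big(\frac d{\eta^2}+\frac{\eta^2}{\epsilon^2}\Big).
\]
The choice $\eta^2=\epsilon\sqrt d$ proves the second bound. Only Step 3 used the value of $m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

By \eqref{eq:rad}, it suffices to bound $\mathcal R$ for a fixed sample.

\emph{General losses.} With the references fixed, replacing $x\in\mathcal X$ by $x'\in\mathcal X$ moves the score matrix by at most $4\|x-x'\|_N$ in $\|\cdot\|_*$. Take the cover of Lemma \ref{lem:enc} at radius $t/8$. At each center take the cover of Lemma \ref{lem:ref} at radius $t/2$. For $0<t\le1$, this gives a $t$-cover of all score matrices of log-size at most $C\cE^2/t^2+CKH(t)$, where
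\[
H(t)=\min\Big\{md\ln\frac{2K}t,\ \frac{\sqrt d}t\ln\frac{2K}t,\ \frac{\ln(2K)}{t^2}\Big\}.
\]
Truncating the entries of the centers to $[-2,0]$ and applying the loss gives a $\lambda t$-cover of the loss vectors.

Let $t_0=\min\{1,1/\rho\}$. Every loss vector is within $\lambda t_0=\min\{\lambda,\gamma\}$ of $(l_\gamma(-\mathbf 1,y_i))_i$. Apply \eqref{eq:dudley} with $D=\lambda t_0$ and $\alpha=D/\sqrt N$:
\begin{equation}\label{eq:R}
\sqrt N\,\mathcal R\le C\lambda t_0+C\lambda\cE\ln N+C\lambda\sqrt K\,I,\qquad
I=\int_{t_0/\sqrt N}^{t_0}\sqrt{H(t)}\,dt .
\end{equation}
Since $\Lambda_1=\ln(2K/t_0)$, the three entries of $H$ give
\[
I\le Ct_0\sqrt{md\Lambda_1},\qquad I\le C\big(t_0\sqrt d\,\Lambda_1\big)^{1/2},\qquad I\le\sqrt{\ln(2K)}\ln N .
\]
Using the second entry on $(0,d^{-1/2})$ and the third on $(d^{-1/2},1)$ also gives $I\le C\sqrt{\ln(2K)}\ln(2d)$.

Now substitute $\lambda t_0\le\gamma$, $\lambda\sqrt{t_0}\le\gamma\sqrt\rho$ and $\lambda=\gamma\rho$. The first term of \eqref{eq:R} is absorbed because $\lambda t_0\le\gamma\min\{1,\sqrt\rho,\rho\}$. This proves the theorem, except for the value $\Lambda_2=1$.

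\emph{Euclidean losses.} We show that
\begin{equation}\label{eq:goal}
\sqrt N\,\mathcal R\le C\lambda(\sqrt K+\cE\ln N).
\end{equation}
In $\mathcal H\oplus\R^2$ put $\tilde x_i=(x_i,\|x_i\|^2,1)$ and $\tilde w_k=(2w_k,-1,-\|w_k\|^2)$. Then $s_{ik}=\langle\tilde x_i,\tilde w_k\rangle$, $\|\tilde x_i\|\le\sqrt3$ and $\|\tilde w_k\|\le\sqrt6$. The map $x_i\mapsto\tilde x_i$ is $\sqrt5$-Lipschitz on the unit ball.

Let $J=\lceil\log_4N\rceil$. For $1\le j\le J$, let $x^j$ approximate $x$ in the $2^{-j}$-cover of Lemma \ref{lem:enc}, and set $\tilde x^0=0$. Replacing $x$ by $x^J$ changes $\mathcal R$ by at most $4\lambda/\sqrt N$.

A Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average. By \eqref{eq:euclid}, the increments of the Gaussian process $\sum_ig_il_\gamma(s_i,y_i)$ have variances at most those of $\lambda\sum_{i,k}g_{ik}\sqrt{p_k(y_i)}s_{ik}$. The Sudakov--Fernique inequality therefore gives
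\[
N\mathcal R\le4\lambda\sqrt N+C\lambda\,\E\sup_{x\in\mathcal X}\Xi(\tilde x^J),\qquad
\Xi(v)=\sum_k\Big\|\sum_ig_{ik}\sqrt{p_k(y_i)}\,v_i\Big\| .
\]
The function $\Xi$ is a seminorm in $v$. Since $\sum_kp_k(y_i)=1$, Cauchy--Schwarz shows that $\E\,\Xi(v)\le\sqrt{KN}\|v\|_N$, and that $\Xi(v)$ is $\sqrt N\|v\|_N$-Lipschitz in $(g_{ik})$. Gaussian concentration gives, for every finite set $V$,
\[
\E\max_{v\in V}\Xi(v)\le\sqrt N\,\max_{v\in V}\|v\|_N\,\big(\sqrt K+\sqrt{2\ln|V|}\big).
\]
The increments $\tilde x^j-\tilde x^{j-1}$ have norm at most $C2^{-j}$ and take at most $\exp(C4^j\cE^2)$ values. Summing over $j$ yields
\[
\E\sup_x\Xi(\tilde x^J)\le C\sqrt N\sum_{j=1}^J(2^{-j}\sqrt K+\cE),
\]
which proves \eqref{eq:goal}.

Corollary \ref{cor} follows by inserting the values of $\lambda$ and $\gamma$ for the two losses. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

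We may assume $\theta=1$ by rescaling. All graphs in this subsection have one node and a nonnegative feature vector, which the encoder leaves unchanged.

\begin{lemma}\label{lem:shatter}
Let $0<\zeta\le1/2$. There are $P\ge K\Psi(1/\zeta)/24$ graphs, each assigned a pair of classes, with the following property. For every choice of a winner from the pair of each graph, some $f\in\cF$ scores, on every graph, the winner at least $\zeta$ above all other classes.
\end{lemma}

\begin{proof}
Put $B=1/(2\zeta)\ge1$, $u=\min\{d,\lfloor B^2\rfloor\}$ and $t=\min\{m,\lfloor B/\sqrt u\rfloor\}$. Then $t,u\ge1$ and $t\sqrt u\le B$. If $d\le B^2$, then $tu\ge\min\{md,B\sqrt d/2\}$. Otherwise $tu\ge B^2/2$. In both cases $tu\ge\Psi(1/\zeta)/8$.

Group the classes into $\lfloor K/2\rfloor$ pairs and at most one leftover class. Give each group $t$ centers in the nonnegative orthant. Choose all centers at mutual distance at least $\Delta+2$, where $e^{-\Delta^2}=\zeta/100$. At each center $o$ of a pair, place the graphs with features $o+e_1,\dots,o+e_u$. This gives $P=\lfloor K/2\rfloor tu$ graphs.

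Split $m$ into $t$ integers, each at least $\lfloor m/t\rfloor$. The corresponding proportions satisfy $\pi_j\ge1/(2t)$. At the $j$-th center $o$ of a pair, encode the winners by $\chi\in\{\pm1\}^u$, padded with zeros to a vector in $\R^d$. Put a proportion $\pi_j$ of the atoms of the first class at $o+\chi/\sqrt u$, and the same proportion of the atoms of the second class at $o-\chi/\sqrt u$. The leftover class puts these proportions at its own centers.

First ignore kernel values between points belonging to different centers. At the graph $o+e_a$, the two classes of its pair then score
\[
2\pi_j\exp(-2\pm2\chi_a/\sqrt u)-1-\sum_{j'}\pi_{j'}^2 ,
\]
and all other classes score $-1-\sum_{j'}\pi_{j'}^2$. The winner leads by at least
\[
4\pi_je^{-2}\sinh(2/\sqrt u)\ge\frac{8e^{-2}}{2t\sqrt u}\ge1.08\,\zeta .
\]
Each ignored kernel value is at most $\zeta/100$. Restoring them changes each score by at most $3\zeta/100$, so the lead remains at least $\zeta$.
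\end{proof}

There are at most $K/\zeta$ centers. If $d\ge d'=\lceil\log_2(K/\zeta)\rceil$, they can be taken in $(\Delta+2)\{0,1\}^{d'}$. All features then have norm $O(\ln(K/\zeta))$, as claimed in Discussion IV.

\emph{Proof of (a).} We use Assouad's argument \cite[Chapter 2]{Tsy}. Let $\beta=\frac14\min\{1,\sqrt{P/N}\}$. Given a choice $\chi$ of winners, draw one of the $P$ graphs uniformly. Label it by its winner with probability $(1+\beta)/2$, and by the other class of its pair otherwise. The network $f_\chi$ of Lemma \ref{lem:shatter} has $L_\zeta(f_\chi)=(1-\beta)/2$. Relative to this value, a classifier incurs additional error at least $\beta/P$ for each graph on which it misses the winner.

If two choices differ at one graph, the Kullback--Leibler divergence between the laws of the sample is
\[
\frac NP\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{4N\beta^2}P\le\frac14 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $\chi$, every rule therefore misses each winner with probability at least $1/4$. Hence some $\chi$ satisfies
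\[
\E\,\mathrm{err}(\hat y)-L_\zeta(f_\chi)\ge\beta/4 .
\]
This is the first claim. For the second, apply it to a minimizer $\hat f$ of $\hat L_\zeta$ over the finite family $\{f_{\chi'}\}$. Since $\E\hat L_\zeta(\hat f)\le L_\zeta(f_\chi)$ and $\mathrm{err}\le L_\zeta$, we get $\E[L_\zeta(\hat f)-\hat L_\zeta(\hat f)]\ge\beta/4$.

\emph{Proof of (b).} Let $\zeta=4/\rho\le1/2$, $q=\lfloor K/2\rfloor$ and $p=\max\{1,\lfloor q/8\rfloor\}$. There is a set of $2^p$ words in $\{\pm1\}^q$ with pairwise Hamming distance at least $q/8$. For $q\ge8$ this is the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}, and for $q<8$ take $\pm\mathbf 1$. Index the words by $\{0,1\}^p$.

Distinct words have Euclidean distance at least $\sqrt{q/2}\ge\sqrt{K/6}$. For $y\le p$, the function sending a word to $\gamma$ times the $y$-th bit of its index is thus $\gamma\sqrt{6/K}$-Lipschitz. By McShane's extension theorem and truncation, it extends to $F_y:\R^q\to[0,\gamma]$ with the same constant.

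Let $T(s)_j$ be $(s_{2j-1}-s_{2j})/\zeta$ truncated to $[-1,1]$, for $j\le q$. Define $l_\gamma(s,y)=F_y(T(s))$ for $y\le p$, and $l_\gamma(s,y)=0$ otherwise. Its Lipschitz constant for $\|\cdot\|_2$ is at most $\gamma\sqrt{12/K}/\zeta\le\mu$.

Lemma \ref{lem:shatter} with two classes provides $P_0\ge c\Psi(\rho)$ graphs. Use these same graphs for each of the $q$ pairs of classes. A difference $s_{2j-1}-s_{2j}$ depends only on the references of its own pair. Hence $T(f(G))$ can be any prescribed word, independently on each graph. The loss class therefore realizes every $\{0,\gamma\}$ pattern on the $P=pP_0\ge cK\Psi(\rho)$ examples $(G,y)$ with $y\le p$.

Give each of these examples probability $1/(2P)$, and put the remaining mass on an example with label $K>p$. Choose loss $\gamma$ exactly on those of the $P$ examples whose empirical frequency is below their probability. By \eqref{eq:bin}, the expected gap is at least $c\gamma\min\{1,\sqrt{P/N}\}$.

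\emph{Proof of (c).} Use one graph and a uniform label. By placing all atoms of each reference at one suitable point, we can realize every score vector $s\in\{-1,0\}^K$. If $\hat\pi_k$ are the label frequencies, the cross-entropy gap equals $\sum_k(\hat\pi_k-1/K)s_k$. Its maximum is $\sum_k(1/K-\hat\pi_k)_+$, and \eqref{eq:bin} finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:walk}}

Let $d_0=QP$, with $P\ge2$ to be chosen. Draw $(g,j)\in[Q]\times[P]$ uniformly. The graph has the adjacency matrix of $G^g$, label $1$, and feature matrix $a^ge_{gj}^\top$, where $a^g$ is the vector of feature norms of $G^g$.

Choose $\beta\in\R^{d_0}$ with $\beta_{gj}\in\{0,\ \omega(G^g)/(\omega_*\sqrt{d_0})\}$, so that $\|\beta\|\le1$. The weights $\mathbf W_1=\kappa_1\beta e_1^\top$ and $\mathbf W_i=\kappa_ie_1e_1^\top$ for $i>1$ are admissible. On graph $(g,j)$ they give
\[
\sqrt\theta\,h_v=t_ve_1,\qquad t_v=\sqrt\theta\,\kappa\,\beta_{gj}(\tilde{\mathbf A}^La^g)_v\ge0 .
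\]
Put all atoms of class $1$ at $e_1/\sqrt\theta$ and all atoms of class $2$ at $-e_1/\sqrt\theta$. The margin is
\[
\frac2n\sum_v\big(e^{-(t_v-1)^2}-e^{-(t_v+1)^2}\big)=\frac4n\sum_ve^{-1-t_v^2}\sinh(2t_v).
\]
Take $P$ so large that every $t_v$ is at most $1$ and every such margin is at most $\zeta$. Since $8e^{-2}>1$, the margin is at least $n^{-1}\sum_vt_v$. The ramp loss is therefore $1$ if $\beta_{gj}=0$, and otherwise equals $1-\Delta_g$, where
\[
\Delta_g\ge\frac{\sqrt\theta\,\kappa\,\omega(G^g)^2}{\zeta\,\omega_*\sqrt{d_0}} .
\]
Use the second value of $\beta_{gj}$ exactly when the empirical frequency $\hat\pi_{gj}$ exceeds $1/d_0$. The gap is then $\sum_{g,j}\Delta_g(\hat\pi_{gj}-1/d_0)_+$. For $N\ge d_0$, inequality \eqref{eq:bin} and the identity $\sum_{g,j}\omega(G^g)^2=d_0\omega_*^2$ show that its expectation is at least
\[
\frac{c}{\sqrt{Nd_0}}\sum_{g,j}\Delta_g\ge c\,\frac{\sqrt\theta\,\kappa\,\omega_*}{\zeta\sqrt N}.
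\]
\qed

\end{document}
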